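# The planted directed polymer on the line: exact posterior and a first order tracking transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the planted directed polymer of Kim and Lamacraft, an observer with a possibly incorrect model tracks a random walker through noisy images. The problem has been solved on a tree, while on the line its phase diagram rests on numerics and heuristics. We study the continuum problem on the line. We prove that the error stays bounded, and that the wandering exponent is $1/2$, whenever the assumed signal strength is less than twice the true one. On a surface in parameter space, which contains the Bayes optimal case and every ratio of assumed to true diffusivity, we solve the problem exactly: the log posterior converges to a Brownian motion minus a wedge. If the observer's prior has a spurious drift, the overlap with the true path jumps from an explicit constant to zero at an explicit critical drift.

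## I. Introduction

Many problems of Bayesian inference can be read as disordered systems, with the data as the disorder and the posterior as the Gibbs measure [1]. A *teacher* generates a hidden configuration and noisy observations of it. A *student* then forms a posterior using a model of their own. One wants to know when the student finds the hidden configuration, and how accurately.

Kim and Lamacraft [2] posed this question for a random walker that adds a weak signal to one pixel of each image in a noisy sequence. The posterior is a directed polymer in a random medium, attracted to the true path. On a Cayley tree they located a first order transition in the overlap between the inferred and true paths. On the line they conjectured that the error is always bounded, so that the inferred position has wandering exponent $\alpha=1/2$. They also suggested seeking exact results in that case. Since then, the mean entropy of the Bayes optimal posterior has been computed [3].

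Here we find the whole limiting law of the posterior on the line, for the Bayes optimal student and for a family of mismatched students. When the student may also be wrong about the walker's drift, this gives an exact first order phase boundary on the line. Away from the solvable family we obtain inner and outer bounds on the tracking phase. These prove the conjecture of Ref. [2], for its continuum model with $\sigma_\mathrm{S}=\sigma_\mathrm{T}$, throughout the sector $\epsilon_\mathrm{S}<2\epsilon_\mathrm{T}$. We do not settle the remaining sector.

All of this follows from one identity. We integrate the unnormalised posterior against the exponential of an independent Brownian motion. After averaging over that Brownian motion, the singular terms in the time derivative cancel.

Section II defines the model. Section III proves the identity and treats general parameters. Section IV contains the exact solution, and Sec. V compares the results with earlier work.

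## II. Statement of the problem

The continuum equation of Ref. [2] for the unnormalised posterior is

$$\partial_t q=\nu_\mathrm{S}\partial_x^2q+\Big[\frac{\epsilon_\mathrm{S}\sigma_\mathrm{T}}{\sigma_\mathrm{S}^2}\,\xi+\frac{\epsilon_\mathrm{S}\epsilon_\mathrm{T}}{\sigma_\mathrm{S}^2}\,\delta(x-x^*_t)\Big]q .$$

Here $\xi$ is space-time white noise, in the Itô sense, and the walker $x^*$ is an independent Brownian motion of variance $2\nu_\mathrm{T}t$. The letters $\epsilon,\sigma,\nu$ denote signal strength, noise strength and diffusivity, and the subscripts distinguish teacher from student.

Put $\beta=\epsilon_\mathrm{S}\sigma_\mathrm{T}/\sigma_\mathrm{S}^2$. Measuring length in units of $2\nu_\mathrm{S}/\beta^2$ and time in units of $2\nu_\mathrm{S}/\beta^4$ gives

$$\partial_tq=\tfrac12\partial_x^2q+[\xi+u\,\delta(x-x_t^*)]\,q,\qquad x^*=\sqrt\kappa\,W,\qquad u=\frac{\epsilon_\mathrm{T}/\sigma_\mathrm{T}^2}{\epsilon_\mathrm{S}/\sigma_\mathrm{S}^2},\quad \kappa=\frac{\nu_\mathrm{T}}{\nu_\mathrm{S}}, \tag{1}$$

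with $W$ a standard Brownian motion. We allow any $u>0$ and $\kappa\ge0$. We also let the student's prior have a drift $v$, which multiplies the weight of a path by $e^{vx_t-v^2t/2}$. Ref. [2] has $v=0$, and the Bayes optimal case is $u=\kappa=1$, $v=0$.

Let $G_{s,t}(y,x)$ be the propagator of Eq. (1), with both positions measured from the walker. We write $(f,g)=\int fg$ and $e_v(x)=e^{vx}$. Integration of $G$ against $f$ in its first or second argument is written $fG$ or $Gf$. The starting point is known, so we put $g_t=G_{0,t}(0,\cdot)$. Given the images up to time $t$, the posterior densities of the error at times $t$ and $s<t$ are

$$\rho_t=\frac{g_t\,e_v}{(g_t,e_v)},\qquad \rho_{s|t}=\frac{g_s\,G_{s,t}e_v}{(g_t,e_v)} .$$

Let $\Delta_t=x_t-x_t^*$ be a sample from $\rho_t$. The error, the overlap and the mean log partition function are

$$\mathrm{RMSE}(t)=\sqrt{\mathbb E\Delta_t^2},\qquad \overline Y(t)=\frac1t\int_0^t\mathbb E\,\rho_{s|t}(0)\,ds,\qquad \Lambda_t=\mathbb E\log(g_t,e_v).$$

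The overlap is that of Ref. [2], with the Kronecker delta replaced by a Dirac delta.

### A. Relation to the continuum directed polymer

Let $Z^0(s,y;t,x)$ be the propagator at $u=0$ in the fixed frame, and let $p_t$ be the heat kernel. We use three known facts.

- **(P1)** $Z^0$ is continuous and strictly positive, satisfies the Chapman–Kolmogorov equation, and depends only on the noise between times $s$ and $t$. Its law is invariant under translations and time reversal [4, 5].
- **(P2)** The law of $Z^0(s,y;t,x)/p_{t-s}(x-y)$ depends only on $t-s$. Its moments of every positive and negative order are bounded for bounded $t-s$ [5, 6].
- **(P3)** $t^{-1}\mathbb E\log[Z^0(0,0;t,0)/p_t(0)]\to-1/24$ as $t\to\infty$ [7, 8].

We define the propagator of Eq. (1) by its Duhamel series,

$$Z(s,y;t,x)=\sum_{k\ge0}u^k\!\!\int\limits_{s<r_1<\dots<r_k<t}\!\! Z^0(s,y;r_1,x^*_{r_1})\cdots Z^0(r_k,x^*_{r_k};t,x)\,dr , \tag{2}$$

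and set $G_{s,t}(y,x)=Z(s,x_s^*+y;t,x_t^*+x)$.

Given $W$, the factors in each product are independent. The product of the Gaussian exponentials in their heat kernels is at most $e^{-(x-y)^2/2(t-s)}$. By (P2) and Minkowski's inequality, the conditional $L^n$ norm of the $k$th term is therefore at most $C^{k+1}p_{t-s}(x-y)/\Gamma(\frac{k+1}2)$ for bounded $t-s$. Hence, for every $n$,

$$Z\ge Z^0,\qquad \mathbb E[Z(s,y;t,x)^n\mid W]^{1/n}\le C\,p_{t-s}(x-y), \tag{3}$$

with $C$ independent of $W$. Dominated convergence in the series shows that $Z$ is continuous in $x$ in every $L^n$.

By (P1), $G_{r,t}=G_{r,s}G_{s,t}$. Propagators over disjoint intervals are independent, with laws that depend only on the lengths. Reversing time in both $\xi$ and $W$ shows that $G_{0,t}$ has the same law as its transpose.

Let $\mathcal M$ be the set of nonzero finite positive measures of compact support. By a *solution* we mean $g_t=\mu G_{0,t}$ with $\mu\in\mathcal M$. Equation (2) and stochastic Fubini give the weak form of Eq. (1). Itô's formula in $x^*_t$ then gives, for smooth $\phi$ whose derivatives grow at most exponentially,

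$$d(g_t,\phi)=\Big[\tfrac{1+\kappa}2(g_t,\phi'')+u\,g_t(0)\phi(0)\Big]dt+d(\text{martingale}). \tag{4}$$

For two pairs $g,\phi$ and $\tilde g,\tilde\phi$, the martingales have covariation rate $(g_t\phi,\tilde g_t\tilde\phi)+\kappa(g_t,\phi')(\tilde g_t,\tilde\phi')$.

Finally, $\Lambda_t$ is convex in $v$. It is also convex in $\log u$, because the series (2) has positive coefficients. Differentiation gives

$$\partial_v\Lambda_t=\mathbb E\Delta_t,\qquad \partial_u\Lambda_t=t\,\overline Y(t). \tag{5}$$

## III. General case

Put $c=u/(1+\kappa)$ and define $v_\pm\ge0$ by

$$v_-^2=\max\big\{0,\min\{c^2,\,c(u-\tfrac12)\}\big\},\qquad v_+^2=\max\{c^2,\,c(u-\tfrac12)\}.$$

Note that $v_->0$ exactly when $u>1/2$.

**Theorem 1.** *Let $u>0$ and $\kappa\ge0$.*

*(a) If $|v|<v_-$, there is $C<\infty$ such that $\mathbb P(|\Delta_t|>r)\le Ce^{-r/C}$ for all $t,r>0$. In particular $\mathrm{RMSE}(t)$ is bounded and $\mathbb Ex_t^2=\kappa t+O(1+\sqrt t)$. Moreover $\liminf_{t\to\infty}\overline Y(t)>0$.*

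*(b) If $|v|>v_+$, then $\mathbb E\Delta_t/t\to v$ and $\overline Y(t)\to0$.*

*(c) For every $v$, all limit points of $\Lambda_t/t+\frac1{24}$ lie between $\frac12\max\{v^2,v_-^2\}$ and $\frac12\max\{v^2,v_+^2\}$.*

At $v=0$, part (a) gives bounded error and $\alpha=1/2$ for all $u>1/2$ and $\kappa>0$.

### A. Brownian test function approach

Let $B$ be a standard two-sided Brownian motion, independent of $\xi$ and $W$. Take solutions $g^1,\dots,g^n$ driven by the same $\xi$ and $W$, and test functions $f_i=e^{B+m_i}$. Each $m_i$ is either *linear*, $m_i(x)=\theta x$, or a *wedge*, $m_i(x)=-a|x|$ with $a>0$. The parameters may depend on $i$. Define

$$L_i=\log(g^i_t,f_i),\qquad \pi_i=g_t^if_ie^{-L_i},\qquad b_i(x)=\tfrac12\int\operatorname{sgn}(y-x)\,\pi_i(y)\,dy .$$

Thus $\pi_i$ is a probability density, $b_i'=-\pi_i$, and $b_i$ decreases from $1/2$ to $-1/2$. With $u_a=u-(1+\kappa)a$, put

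$$D_i=\begin{cases}\frac12\theta^2+u\,\pi_i(0)&\text{(linear)},\\[2pt] \frac12a^2+u_a\pi_i(0)+a(2\kappa a-1)\big(\frac14-b_i(0)^2\big)&\text{(wedge)},\end{cases} \tag{6}$$

$$Q_{ij}=\int m_i'\,\pi_i\,b_j+\frac\kappa2(\pi_i,m_i')(\pi_j,m_j').$$

**Lemma.** *Let $\Phi$ be a smooth function on $\mathbb R^n$ whose derivatives grow at most exponentially. Write $\Phi_i,\Phi_{ij}$ for its partial derivatives, and suppose that $\sum_i\Phi_i$ is a constant $\omega$. Then*

$$\mathbb E\Phi(L(t))=\mathbb E\Phi(L(0))+\int_0^t\mathbb E\Big[\sum_i\Phi_iD_i+\sum_{i,j}\Phi_{ij}Q_{ij}-\frac\omega{24}\Big]ds. \tag{7}$$

*Proof.* Put $F(I)=\Phi(\log I_1,\dots,\log I_n)$. We use the scaled derivatives $F_i=I_i\partial_iF$, $F_{ij}=I_iI_j\partial_i\partial_jF$, and similarly $F_{ijk}$. Differentiating $F(\lambda I)=F(I)+\omega\log\lambda$ at $\lambda=1$ gives

$$\sum F_{ij}=-\omega,\qquad\sum F_{ijk}=2\omega. \tag{8}$$

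*Step 1: smooth profiles.* Let $h_1,\dots,h_n$ be deterministic, smooth, bounded, nonnegative and nonzero. Assume that they and their derivatives are integrable against every exponential. In this step $I_i=(h_i,f_i)$, and $\pi_i,b_i,D_i,Q_{ij}$ are formed with $h_i$ in place of $g_t^i$. The drift of $F$ suggested by Eq. (4) is

$$\mathcal G(h)=\sum_iF_i\Big[\frac{1+\kappa}2\frac{(h_i'',f_i)}{I_i}+u\pi_i(0)\Big]+\frac12\sum_{i,j}F_{ij}\Big[(\pi_i,\pi_j)+\kappa\frac{(h_i',f_i)(h_j',f_j)}{I_iI_j}\Big].$$

We show that its mean over $B$ is the mean of the bracket in Eq. (7).

Let $J_i(x)=\mathbb E[e^{B(x)}\partial_iF(I)]$. The covariance of $B$ is $\frac12(|x|+|y|-|x-y|)$, and $\partial_iF$ is homogeneous of degree $-1$. By the Cameron–Martin formula, $J_i(x)$ is therefore the mean of $\partial_iF(I)$ with $B(y)$ replaced by

$$B(y)+\tfrac12|y|-\tfrac12|y-x| .$$

The first two $x$ derivatives of this shift are $\frac12\operatorname{sgn}(y-x)$ and $-\delta(y-x)$. The shift is bounded by $|x|/2$ and each $I_j^{\pm1}$ has all moments. So we may differentiate under the expectation, and $J_i,J_i',J_i''$ grow at most exponentially. Differentiating and then undoing the shift gives, at each $x$,

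$$\begin{aligned}h_ie^{m_i}J_i&=\mathbb E\,\pi_iF_i,\qquad h_ie^{m_i}J_i'=\mathbb E\,\pi_i\sum_jF_{ij}b_j,\\ h_ie^{m_i}J_i''&=\mathbb E\,\pi_i\Big[\sum_{j,k}F_{ijk}b_jb_k+\sum_jF_{ij}\big(\tfrac14-\pi_j\big)\Big].\end{aligned}$$

We insert these in

$$\mathbb E\big[F_i\,(h_i'',f_i)/I_i\big]=\int h_i''\,e^{m_i}J_i=\int h_i\,(e^{m_i}J_i)'' .$$

The term $-\pi_j$ cancels the term $(\pi_i,\pi_j)$ in $\mathcal G$. Write $A_i=\frac12(\pi_i,m_i'^2+m_i'')$, where $m_i''=-2a\delta$ for a wedge. The part of $\mathbb E\mathcal G$ containing neither $\kappa$ nor $u$ is then

$$\mathbb E\Big[\frac12\sum F_{ijk}\int\pi_ib_jb_k+\frac18\sum F_{ij}+\sum F_{ij}\int m_i'\pi_ib_j+\sum F_iA_i\Big].$$

Since $F_{ijk}$ is symmetric, the first integral may be replaced by

$$-\tfrac13\int(b_ib_jb_k)'=\tfrac1{12}. \tag{9}$$

By Eq. (8), the first two terms sum to $\omega/12-\omega/8=-\omega/24$.

The part of $\mathcal G$ proportional to $\kappa$ is $\frac\kappa2\partial_z^2F$ at $z=0$, when every $h_i$ is replaced by $h_i(\cdot+z)$. The process $B(\cdot-z)-B(-z)$ has the law of $B$, and $\omega B(-z)$ has mean zero. So, in expectation, we may instead replace every $m_i$ by $m_i(\cdot-z)$. The mean of this part is therefore

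$$\kappa\,\mathbb E\Big[\sum F_iA_i+\frac12\sum F_{ij}(\pi_i,m_i')(\pi_j,m_j')\Big].$$

Now $F_i=\Phi_i$ and $F_{ij}=\Phi_{ij}-\delta_{ij}\Phi_i$. Adding the parts gives the bracket in Eq. (7), with

$$D_i=(1+\kappa)A_i+u\pi_i(0)-Q_{ii}.$$

For linear $m_i$ we have $\int\pi_ib_i=0$, so $Q_{ii}=\kappa\theta^2/2$. For two wedges of the same slope $a$, we use $\pi_ib_j+\pi_jb_i=-(b_ib_j)'$ and $(\pi_i,m_i')=-2ab_i(0)$ to get

$$Q_{ij}+Q_{ji}=\frac a2+2a(2\kappa a-1)\,b_i(0)b_j(0). \tag{10}$$

These two formulas give Eq. (6).

*Step 2: the true solutions.* Let $\varphi$ be a smooth even probability density of compact support, and put $\varphi_N(x)=N\varphi(Nx)$. Set $h_i=g_s^i*\varphi_N$ and $f_i^N=f_i*\varphi_N$, so that $I_i=(h_i,f_i)=(g_s^i,f_i^N)$. Condition on $B$ and apply Eq. (4) with $\phi=f_i^N$. Convolution commutes with derivatives, so the drift of $F(I)$ is $\mathcal G(h)$ plus

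$$u\sum_i\frac{F_i}{I_i}\big[g_s^i(0)f_i^N(0)-h_i(0)f_i(0)\big]+\frac12\sum_{i,j}\frac{F_{ij}}{I_iI_j}\big[(g_s^if_i^N,g_s^jf_j^N)-(h_if_i,h_jf_j)\big]. \tag{11}$$

By Eq. (3), $I_i^{\pm1}$ has all moments bounded, uniformly in $N$ and $s\le t$. For the negative moments we use $Z\ge Z^0$, Jensen's inequality with respect to the heat kernel, and (P2). Equation (3) also bounds every $L^k$ norm of each of the four terms in square brackets by $Cs^{-1/2}$. For fixed $N$ the martingale part is square integrable.

As $N\to\infty$ at fixed $s$, we have $h_i(0)\to g_s^i(0)$ in every $L^k$. Also $h_if_i$ and $g_s^if_i^N$ both tend to $g_s^if_i$ in $L^1(\mathbb R)\cap L^2(\mathbb R)$, almost surely. Hence the time integral of the mean of (11) tends to zero.

The $h_i$ are independent of $B$, so Step 1 applies to $\mathcal G(h)$ conditionally on them. The same bounds let us pass to the limit in the result, which gives Eq. (7). ∎

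We will use two features of the identity. First, the $Q_{ij}$ are bounded by deterministic constants. Second, for a wedge,

$$D_i-u_a\pi_i(0)\ \text{ lies between }\ \tfrac12a^2\ \text{ and }\ \tfrac12w(a),\qquad w(a):=a\big[(1+\kappa)a-\tfrac12\big]. \tag{12}$$

Note that $u_c=0$ and $w(c)=c(u-\frac12)$.

### B. Bounded error

We prove the tail bound in Theorem 1(a). The argument applies to any initial measure in $\mathcal M$, as we will need later.

Choose $a<c$ close to $c$, and $\eta>0$ small, so that $(|v|+2\eta)^2<\min\{a^2,w(a)\}$. Then $u_a>0$. Take $g^1=g^2=g$. Let $m_1$ be linear with $\theta=v\pm2\eta$, and let $m_2$ be the wedge of slope $a$.

Put $R=L_1-L_2$. Since $f_1(0)=f_2(0)$, we have $\pi_1(0)=e^{-R}\pi_2(0)$. By Eqs. (6) and (12), there is a constant $d>0$ with

$$D_1-D_2\le(ue^{-R}-u_a)\,\pi_2(0)-d .$$

Let $\Psi(r)=\chi(r)e^{\lambda r}$, where $\chi$ is smooth and nondecreasing, vanishes for $r\le\log(u/u_a)$, and equals $1$ for large $r$. Wherever $\Psi'(R)\ne0$ we have $D_1-D_2\le-d$.

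Apply the Lemma to $\Phi=\Psi(R)$, and let $K$ bound $\sum|Q_{ij}|$. For $0<\lambda\le\min\{1,d/(2K)\}$ and almost every $t$,

$$\frac{d}{dt}\mathbb E\Psi(R)\le\mathbb E\big[-d\,\Psi'(R)+K|\Psi''(R)|\big]\le C-\frac{d\lambda}2\,\mathbb E\Psi(R).$$

Hence $\sup_t\mathbb Ee^{\lambda R_\pm}<\infty$ for some $\lambda\in(0,1]$, where $R_\pm$ correspond to the two choices of $\theta$.

The variable $M=\sup_xe^{|B(x)|-\eta|x|}$ is almost surely finite. Since $a-\eta>|v|$,

$$e^{vx+\eta|x|}\le M\sum_\pm e^{B(x)+(v\pm2\eta)x},\qquad f_2\le Me_v .$$

Therefore $(\rho_t,e^{\eta|\cdot|})\le M^2(e^{R_+}+e^{R_-})$. As $M$ is independent of $\rho_t$, this shows that $\mathbb E[M^{-2\lambda}]\,\mathbb E[(\rho_t,e^{\eta|\cdot|})^\lambda]$ is bounded in $t$. Finally,

$$\mathbb P(|\Delta_t|>r)\le\mathbb E\min\{1,e^{-\eta r}(\rho_t,e^{\eta|\cdot|})\}\le Ce^{-\lambda\eta r}.$$

The statement about $\mathbb Ex_t^2$ follows from $x_t=x_t^*+\Delta_t$.

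### C. Free energy and overlap

*Lower bounds in (c).* From $Z\ge Z^0$, Jensen's inequality for the density $p_t(\cdot-vt)$, and (P2),

$$\Lambda_t\ge\tfrac12v^2t+\mathbb E\log[Z^0(0,0;t,0)/p_t(0)] .$$

By (P3), $\liminf\Lambda_t/t\ge\frac12v^2-\frac1{24}$.

Now suppose $|v|<v_-$. Apply the Lemma with $n=1$, $\Phi=L_1$ and the wedge of slope $c$. By Eq. (12), $\mathbb EL_1(t)\ge(\frac12v_-^2-\frac1{24})t$. Since $|v|<c$, we have $\mathbb E\log\sup(f_1/e_v)<\infty$. Hence $\Lambda_t\ge\mathbb EL_1(t)-C$, which is the other lower bound.

*Upper bound in (c).* Take $a>c$, so that $u_a<0$. Take $g^1=g^2=g$, with $m_1$ linear with $\theta=v$ and $m_2$ the wedge of slope $a$.

Let $k$ be smooth, with $k=0$ on $(-\infty,0]$, $0\le k'\le1$, and $k'=1$ on $[1,\infty)$. For $0<\lambda\le1$ and $r_0=\log(u/|u_a|)$, define $\Psi$ by

$$\Psi(r_0)=0,\qquad\Psi'(r)=1-e^{-\lambda k(r-r_0)} .$$

Then $0\le\Psi''\le\lambda$ and $\Psi(r)\ge r-C_\lambda$. Also $ue^{-r}\Psi'(r)\le|u_a|(1-\Psi'(r))$ for every $r$.

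Apply the Lemma to $\Phi=L_2+\Psi(L_1-L_2)$. By the last inequality, the terms containing $\pi_i(0)$ in $\Psi'D_1+(1-\Psi')D_2$ have a nonpositive sum. Hence

$$\frac d{dt}\mathbb E\Phi\le\tfrac12\max\{v^2,a^2,w(a)\}-\tfrac1{24}+K\lambda .$$

Jensen's inequality gives $\Lambda_t\le\mathbb EL_1(t)$, and $L_1\le\Phi+C_\lambda$. Letting $t\to\infty$, then $\lambda\downarrow0$, then $a\downarrow c$ proves (c).

*Part (b).* On the open set of $(u,v)$ where $|v|>v_+$, part (c) gives $\Lambda_t/t\to\frac12v^2-\frac1{24}$. By convexity the derivatives in $v$ and $\log u$ also converge. Equation (5) now gives (b).

*Positive overlap in (a).* Choose $u'<u$ so small that $v_+(u')<v_-(u)$. By (c), $\liminf[\Lambda_t(u)-\Lambda_t(u')]/t>0$. By convexity in $\log u$,

$$u\,t\,\overline Y(t)\ge\frac{\Lambda_t(u)-\Lambda_t(u')}{\log(u/u')} .$$

This completes the proof of Theorem 1. ∎

## IV. Solvable case

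The bounds $v_-$ and $v_+$ coincide when $\kappa>0$ and

$$u=\frac{1+\kappa}{2\kappa},\qquad\text{that is,}\qquad\frac{\epsilon_\mathrm{S}}{\sigma_\mathrm{S}^2}=\frac{2\nu_\mathrm{T}}{\nu_\mathrm{S}+\nu_\mathrm{T}}\,\frac{\epsilon_\mathrm{T}}{\sigma_\mathrm{T}^2}. \tag{13}$$

Their common value is $v_c=c=1/(2\kappa)$. The choice $\kappa=1$, $v=0$ is Bayes optimal, and every other choice describes a mismatched student.

**Theorem 2.** *Assume Eq. (13).*

*(a) If $|v|<v_c$, then $\rho_t$ converges in law, as a random element of $L^1(\mathbb R)$, to*

$$\rho^v_\infty(x)=\frac{e^{B(x)-v_c|x|+vx}}{\int e^{B(y)-v_c|y|+vy}\,dy}, \tag{14}$$

*and all moments of $\Delta_t$ converge to those of $\mathbb E\rho^v_\infty$.*

*(b) If $|v|<v_c$, then $\rho_{s|t}$ converges in law to $2\rho^0_\infty(2\,\cdot)$ as $s\to\infty$ and $t-s\to\infty$.*

*(c) $\mathrm{RMSE}(t)$ is bounded if and only if $|v|<v_c$, and*

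$$\lim_{t\to\infty}\overline Y(t)=\begin{cases}\dfrac1{\kappa(2+\kappa)}&\text{if }|v|<v_c,\\[6pt]0&\text{if }|v|>v_c.\end{cases} \tag{15}$$

Throughout this section $f=e^{B-c|\cdot|}$.

### A. Stationary posterior

In the Lemma, take every $f_i=f$ and arbitrary initial measures $\mu_i\in\mathcal M$. Let $\Phi$ depend only on the differences $L_i-L_j$, so that $\sum\Phi_i=\sum\Phi_{ij}=0$.

Since $u_c=0$ and $2\kappa c=1$, Eqs. (6) and (10) give $D_i=c^2/2$ and $Q_{ij}+Q_{ji}=c/2$. The integrand in Eq. (7) therefore vanishes.

Now $e^{L_i(t)}=(\mu_i,G_{0,t}f)$, so the joint law of the ratios of these numbers does not depend on $t$. Taking one of the measures to be $\delta_0$, and then transposing, we get

$$\frac{G_{0,t}f}{(G_{0,t}f)(0)}\overset{d}=f,\qquad\frac{fG_{0,t}}{(fG_{0,t})(0)}\overset d=f \tag{16}$$

as random locally integrable functions.

### B. Convergence

We use a contraction argument of a kind familiar from filter stability [9]. For a density $\mu$ and a weight $h$, write $\mu\circ h=\mu h/(\mu,h)$.

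Let $\mu_t$ be any solution started in $\mathcal M$, normalised to have mass one. Let $\mu_t^*$ be the normalisation of $f^*G_{0,t}$, where $f^*$ is an independent copy of $f$. By Eq. (16), $\mu_t^*$ has the law of $\rho_\infty^0$ for every $t$. By this and Sec. III B, the mass of either density outside $[-r,r]$ tends to zero in probability as $r\to\infty$, uniformly in $t$. Define

$$d_t=\mathbb E\,\|\mu_t\circ f-\mu_t^*\circ f\|_1 .$$

Fix $\tau>0$ and put $\tilde f=G_{t,t+\tau}f$. This function is independent of $(\mu_t,\mu_t^*)$. So, by Eq. (16), the difference $V=\mu_t\circ\tilde f-\mu_t^*\circ\tilde f$ satisfies $\mathbb E\|V\|_1=d_t$. The Markov kernel

$$P(y,x)=G_{t,t+\tau}(y,x)\,f(x)/\tilde f(y)$$

maps $V$ to $\mu_{t+\tau}\circ f-\mu^*_{t+\tau}\circ f$. Hence $d_t$ is nonincreasing.

Now take $\tau=1$. Let $k_r$ be the essential infimum of $P$ on $[-r,r]\times[0,1]$. Its law does not depend on $t$. It is almost surely positive, because $Z\ge Z^0$, $Z^0$ is continuous and positive, and $\tilde f$ is locally essentially bounded by Eq. (16).

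Let $T_r$ be the total mass of $\mu_t\circ\tilde f$ and $\mu_t^*\circ\tilde f$ outside $[-r,r]$. The positive and negative parts of $V$ each put mass at least $\|V\|_1/2-T_r$ on $[-r,r]$. Their images under $P$ overlap on $[0,1]$, and so

$$d_t-d_{t+1}=\mathbb E\big[\|V\|_1-\|VP\|_1\big]\ge\mathbb E\big[k_r(\|V\|_1-2T_r)_+\big].$$

The left side tends to zero, so $(\|V\|_1-2T_r)_+\to0$ in probability. The weight $f$ is bounded above, and bounded below on compact sets. Thus $T_r\to0$ in probability as $r\to\infty$, uniformly in $t$. It follows that $d_t\to0$.

To replace the weight $f$ by $e_v$, multiply both densities by the bounded function $\mathbf 1_{[-r,r]}e_v/f$ and normalise. For $\mu_t^*$ the normalising constant is positive, and its law does not depend on $t$. Hence the normalised restrictions of $\mu_t\circ e_v$ and $\mu_t^*\circ e_v$ to $[-r,r]$ merge in $L^1$, in probability. For $|v|<v_c$, the mass outside $[-r,r]$ is uniformly small, by Sec. III B and Eq. (16). Therefore

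$$\|\mu_t\circ e_v-\mu_t^*\circ e_v\|_1\to0\quad\text{in probability}. \tag{17}$$

This proves convergence to Eq. (14). The tail bound in Theorem 1(a) gives convergence of moments, which completes part (a).

### C. Overlap

Let $|v|<v_c$ and $\tau=\min\{1,s,t-s\}$. For positive measures $\mu,\mu'$ put

$$S(\mu,\mu')=\frac{(\mu G_{s-\tau,s})\,(G_{s,s+\tau}\mu')}{(\mu G_{s-\tau,s+\tau},\mu')} .$$

Then $\rho_{s|t}=S(g_{s-\tau},G_{s+\tau,t}e_v)$.

*A uniform bound.* Condition on $W$ and on the noise outside $[s-\tau,s+\tau]$. This fixes all the measures $\mu,\mu'$ that we use. In the fixed frame, let $\langle\cdot\rangle$ denote the average over $(y,z)$ with weight proportional to $\mu(dy)\mu'(dz)p_{2\tau}(z-y)$. By Jensen's inequality,

$$S(\mu,\mu')(0)\le\Big\langle\frac{Z(s-\tau,y;s,x_s^*)\,Z(s,x_s^*;s+\tau,z)}{p_{2\tau}(z-y)}\Big\rangle\Big\langle\frac{p_{2\tau}(z-y)}{Z^0(s-\tau,y;s+\tau,z)}\Big\rangle .$$

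We have $p_\tau(x-y)p_\tau(z-x)\le(\pi\tau)^{-1/2}p_{2\tau}(z-y)$. So Eq. (3) and (P2) give

$$\mathbb E\big[S(\mu,\mu')(0)^2\big]\le C/\tau . \tag{18}$$

*Truncation.* Take $s,t-s\ge1$. Split $e_v$ into its restrictions to $[-r,r]$ and to the complement. This writes $\rho_{s|t}$ as a convex combination of two densities of the form $S$, and the second has weight $\int_{|x|>r}\rho_t$.

By Theorem 1(a) and Eq. (18), we may replace $\rho_{s|t}$ by the first density. The mean error, both in $L^1(\mathbb R)$ and at the point $0$, vanishes as $r\to\infty$, uniformly in $s$ and $t$.

*The limit.* The first density is $S(\mu,\mu')$, where $\mu$ and $\mu'$ are normalised forward and backward solutions started in $\mathcal M$. They are independent of each other and of the two propagators in $S$. By Eq. (17) and transposition, each converges in law to $\rho_\infty^0$ as $s,t-s\to\infty$.

The numerator of $S$ is bilinear in $\mu,\mu'$. By Eq. (3), its $L^1$ norm and its value at $0$ both have conditional mean at most $C\|\mu\|_1\|\mu'\|_1$. The denominator is the integral of the numerator. Hence $S(\mu,\mu')$ converges in law, jointly with its value at $0$, to $S$ evaluated at two independent stationary profiles.

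By Eq. (16), this limit is $ff^*/(f,f^*)$, with value $1/(f,f^*)$ at $0$. Brownian scaling gives $ff^*\overset d=f(2\,\cdot)$, which proves part (b).

Dufresne's identity [10] states that

$$\int_0^\infty e^{B(x)-ax/2}\,dx\overset d=\frac2{\gamma_a}, \tag{19}$$

where $\gamma_a$ is a gamma variable of shape $a>0$ and unit scale. Thus $(f,f^*)\overset d=1/\gamma+1/\gamma'$, with $\gamma,\gamma'$ independent of shape $a=1/\kappa$. The sum $\gamma+\gamma'$ is independent of the beta variable $\gamma/(\gamma+\gamma')$. By the uniform integrability in Eq. (18),

$$\mathbb E\rho_{s|t}(0)\to\mathbb E\frac{\gamma\gamma'}{\gamma+\gamma'}=2a\cdot\frac{a}{2(2a+1)}=\frac1{\kappa(2+\kappa)} .$$

Equation (18) also shows that times near $0$ and $t$ are negligible in $\overline Y(t)$. This proves the first line of Eq. (15). The second is Theorem 1(b).

### D. Phase diagram and explicit values

Apply Eq. (19) to each half line. With $\psi$ the digamma function, and $|v|<v_c$,

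$$\mathbb E\log(f,e_v)=\log2+\psi(2/\kappa)-\psi(1/\kappa-2v)-\psi(1/\kappa+2v).$$

Its first two derivatives in $v$ give the limiting bias and posterior variance:

$$\begin{aligned}\lim_{t\to\infty}\mathbb E\Delta_t&=2\psi'(1/\kappa-2v)-2\psi'(1/\kappa+2v),\\ \lim_{t\to\infty}\mathbb E\operatorname{Var}(\rho_t)&=-4\psi''(1/\kappa-2v)-4\psi''(1/\kappa+2v).\end{aligned} \tag{20}$$

The size of the bias diverges as $\frac12(v_c-|v|)^{-2}$. Since $\mathbb E\Delta_t$ is nondecreasing in $v$, it follows that $\mathrm{RMSE}(t)\to\infty$ whenever $|v|\ge v_c$. This completes the proof of Theorem 2. ∎

In the original units the phase boundary is

$$|v|=\frac{2\nu_\mathrm{S}\nu_\mathrm{T}}{(\nu_\mathrm{S}+\nu_\mathrm{T})^2}\,\frac{\epsilon_\mathrm{T}^2}{\sigma_\mathrm{T}^2}.$$

As on the tree, the overlap stays constant up to the boundary and then drops to zero. The filtering error, by contrast, diverges as the boundary is approached.

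In the Bayes optimal case, Eq. (20) gives a mean posterior variance of $16\zeta(3)$. The limit $e^{B(x)-|x|/2}$ also arises in change-point estimation, where Rubin and Song [11] showed that $\mathbb E(\int x\rho_\infty^0)^2=16\zeta(3)$. Adding the two and restoring units,

$$\mathrm{RMSE}(\infty)=8\sqrt{2\zeta(3)}\;\frac{\nu\sigma^2}{\epsilon^2}\approx12.40\,\frac{\nu\sigma^2}{\epsilon^2}. \tag{21}$$

The heuristic estimate of Ref. [2] scales as $(\sigma/\epsilon)^{8/3}$ on this line. It therefore does not capture the joint dependence on $\epsilon_\mathrm{S}$ and $\epsilon_\mathrm{T}$.

## V. Conclusion

For the continuum planted directed polymer on the line we have obtained:

1. bounded error, positive overlap and $\alpha=1/2$ for all $u>1/2$ and every ratio of diffusivities;
2. the exact limiting posterior, for both filtering and smoothing, on the surface (13);
3. an exact first order transition in the drift on that surface, and explicit bounds on the tracking phase elsewhere;
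4. the Bayes optimal error (21).

The closest work is that of Gerbino, Giachetti, Le Doussal and De Luca [3]. They treat the Bayes optimal student using exact formulas for the KPZ equation, and find that the mean entropy saturates at $1+\gamma_\mathrm{E}+\log2$ in our units. This provides a check on Eq. (14). The Nishimori identity equates that entropy with $-\mathbb E\log\rho_\infty^0(0)=\log2+\psi(2)-2\psi(1)$, which is the same number.

A wedge superimposed on a rough profile was already observed in Ref. [2], and Eq. (14) makes that picture exact. Jin and Martin [12] connected a monitored walker with KPZ growth. The Bayes optimal problem on the tree was analysed further in Ref. [13], and McCulloch and Nahum [14] studied two and three dimensions.

Without a defect, the invariance of Brownian motion is due to Bertini and Giacomin [15]. Gu and Quastel [16] proved it by Gaussian integration by parts, and our Lemma is indebted to that idea, although we integrate by parts only in the test function. Gu and Komorowski [17] obtain quantitative information on the invariant measure in the presence of a static potential. The cancellation (9) is the one behind the bound state in Kardar's replica solution [18]. Condition (13) has analogues in product ground states for particles of unequal mass [19] and in antishock measures for conditioned exclusion processes [20]. Depinning by a tilt is familiar for columnar defects [21, 22].

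Several questions are not answered here. We have not treated the lattice model, the window $v_-\le|v|\le v_+$ away from the surface (13), or the overlap exactly at $v_c$. Nor does our argument reach $u\le1/2$ at $v=0$. Small $u$ is the regime of a weak line defect, which is predicted to be marginal [23]. Rigorous results for a static defect on the lattice are in Refs. [24, 25].
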